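\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[boxruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MH}{\mathcal{H}}
\newcommand{\MX}{\mathcal{X}}
\newcommand{\MU}{\mathcal{U}}
\newcommand{\MV}{\mathcal{V}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\MN}{\mathcal{N}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\ep}{\varepsilon}
\newcommand{\NetLearn}{\texttt{NetLearn}\xspace}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\err}{err}

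\title{Differentially Private Nonparametric Regression:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\MH$ be a class of $[-1,1]$-valued hypotheses whose sequential fat-shattering dimension at scale $\eta$ is $d$. Golowich (COLT 2021) proved that $\MH$ can be learned with approximate differential privacy, to excess error $O(\eta d)$, from $2^{\tilde O(d)}/(\ep\eta^4)$ samples. We give a short proof of this theorem whose only outside ingredient is Hoeffding's inequality. The learner fixes a set of candidates before seeing the data and makes one draw from a truncated exponential mechanism. A covering argument shows that on every dataset only boundedly many candidates are nearly optimal, and privacy follows. The proof also lowers the sample complexity to $\tilde O(2^d/(\ep\eta)+d/\eta^2)$.
\end{abstract}

\section{Introduction}

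Differential privacy \cite{DMNS06} requires that the output of a learning algorithm reveal little about any one training example. For binary classification, the classes that can be learned under approximate differential privacy are exactly those that can be learned online \cite{ALMM19,BLM20}.

For regression, online learnability of a class $\MH$ is governed by its \emph{sequential fat-shattering dimension} $\sfat_\eta(\MH)$ \cite{RST15}. Jung, Kim and Tewari \cite{JKT20} showed that private learning requires this dimension to be finite at every scale $\eta>0$. Golowich \cite{Gol21} proved a partial converse: it suffices that $\liminf_{\eta\downarrow0}\eta\cdot\sfat_\eta(\MH)=0$. His proof, the only one we know of, takes up most of a 44-page paper. Here we give a much shorter one.

\subsection{Results}

For a distribution $Q$ on $\MX\times[-1,1]$, let $\err_Q(h):=\mathbb{E}_{(x,y)\sim Q}|h(x)-y|$.

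\begin{theorem}[Private regression; informal version of Theorem \ref{thm:main}]\label{thm:informal}
Let $\MH\subset[-1,1]^\MX$, let $\ep,\delta,\eta\in(0,1)$, and suppose that $d:=\sfat_\eta(\MH)$ is finite. There is an $(\ep,\delta)$-differentially private algorithm that takes $\tilde O\big(\frac{2^d}{\ep\eta}+\frac{d+1}{\eta^2}\big)$ i.i.d.\ samples from an arbitrary distribution $Q$ and, with high probability, returns $\hat h:\MX\to[-1,1]$ with
\[
\err_Q(\hat h)\le\inf_{h\in\MH}\err_Q(h)+(5d+12)\eta .
\]
\end{theorem}

This contains the main theorem of \cite{Gol21} (Theorem 1.1 there, stated formally as Theorem E.1). That theorem has excess error $30(d+2)\eta+O(\eta)$. Up to logarithmic factors it uses $\fat_{c\eta}(\MH)\cdot(2d+6)^{d+5}/(\ep\eta^4)$ samples, where $\fat$ is the ordinary fat-shattering dimension and $c$ is a constant. In particular, we recover the growth condition.

\begin{corollary}[\cite{Gol21}]\label{cor:growth}
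Every class $\MH\subset[-1,1]^\MX$ with $\liminf_{\eta\downarrow0}\eta\cdot\sfat_\eta(\MH)=0$ is privately learnable.
\end{corollary}

\paragraph{Techniques: counting near-minimizers}
The learner of \cite{Gol21} discretizes the labels, privately estimates the optimal error, and splits the sample into batches. On each batch, a tree-growing algorithm produces hypotheses that are approximately reproducible. A filtering algorithm, which grows further trees, turns these into lists that are likely to share an identical element. Private sparse selection then picks an element from the lists.

We need none of these steps, because we never try to make independent runs agree. Call a subclass of $\MH$ \emph{indecomposable} if it is not a union of few subclasses of smaller dimension. Such a class has a \emph{center}, a function that is close on any small set of points to some member of the class. For each $r$, we fix a sup-norm net of the centers of the $r$-dimensional indecomposable classes. We score a point of this net by its empirical error minus $5\eta r$.

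The nets may be infinite, but boundedly many of their points have a nearly minimal score. Indeed, let $\MV$ consist of the members of $\MH$ that fit the data about as well as a nearly optimal point of the $r$th net. An indecomposable subclass of $\MV$ of dimension above $r$ would yield a score below the minimum. So $\MV$ breaks into boundedly many pieces of dimension at most $r$, and each piece accounts for at most one net point. This is Lemma \ref{lem:list}. The remaining steps, private selection from a bounded list and generalization, are routine.

\subsection{Related work}

\paragraph{Private learning from online learning}
Indecomposability is a variant of \emph{irreducibility}, which was introduced for binary classes by Ghazi, Golowich, Kumar and Manurangsi \cite{GGKM21} and extended to regression in \cite{Gol21}. The idea of trading empirical error against dimension over $d+1$ levels also comes from these papers. Lyu \cite{Lyu25} observed that a reducible binary class is covered by few restrictions of smaller dimension. We take such covers as the definition and allow arbitrary subclasses in them. Our nets are a simpler counterpart of the data-independent representatives chosen by \texttt{FilterStep} in \cite{Gol21}.

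The closest algorithm to ours is that of Moran and Yan \cite{MY26}, who add a rank bonus to the score of the exponential mechanism and learn binary classes with a number of samples nearly linear in the Littlestone dimension. Our score has the same form as theirs. Their rank and their counting argument rest on exact agreement of labels. These do not apply directly here, since rounding a class with finite $\sfat_\eta$ can give a class of infinite Littlestone dimension.

\paragraph{Standard tools}
Centers are a version of Littlestone's Standard Optimal Algorithm (SOA) \cite{Lit88}, whose real-valued form is due to \cite{RST15}. The exponential mechanism is from \cite{MT07}, and Chaudhuri, Hsu and Song \cite{CHS14} showed how to restrict it to a few near-optimizers. Our generalization bound combines classical symmetrization with the way experts are counted in \cite{BPS09,RST15}. We prove the versions of all these tools that we use.

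\subsection{Overview of the paper}
Section \ref{sec:prelim} fixes notation, and Section \ref{sec:indec} introduces centers and indecomposable classes. Section \ref{sec:list} bounds the number of near-minimizers. Section \ref{sec:together} gives the learner and proves Theorem \ref{thm:informal}, and Section \ref{sec:conclusion} concludes. The two routine steps are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{PAC learning}
We fix a nonempty class $\MH\subset[-1,1]^\MX$. As in \cite{Gol21}, the domain $\MX$ is countable; this matters only for measurability. For a dataset $S=((x_i,y_i))_{i=1}^n\in(\MX\times[-1,1])^n$, the empirical error of $h$ is $\err_S(h):=\frac1n\sum_i|h(x_i)-y_i|$. If two functions differ by at most $t$ on $x_1,\dots,x_n$, then their empirical errors differ by at most $t$. We write $\|f\|_\infty:=\sup_{x\in\MX}|f(x)|$.

We use Hoeffding's inequality \cite{Hoe63} in the following form. The average of $n$ independent random variables, each confined to an interval of length $w$, exceeds its mean by more than $t>0$ with probability at most $e^{-2nt^2/w^2}$.

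\subsection{Differential privacy}
Two datasets of size $n$ are \emph{neighbors} if they differ in one example.

\begin{definition}[Differential privacy]
A randomized algorithm $A$ is \emph{$(\ep,\delta)$-differentially private} if $\Pr[A(S)\in E]\le e^\ep\Pr[A(S')\in E]+\delta$ for all neighbors $S,S'$ and all sets $E$ of outputs.
\end{definition}

\begin{definition}[Private learnability]
The class $\MH$ is \emph{privately learnable} if for all $\ep,\delta,\alpha,\beta\in(0,1)$ some $(\ep,\delta)$-differentially private algorithm, given $n$ i.i.d.\ samples from any $Q$, returns $\hat h$ with $\err_Q(\hat h)\le\inf_{h\in\MH}\err_Q(h)+\alpha$ with probability at least $1-\beta$. We require $n=\delta^{-o(1)}$ as $\delta\to0$ with the other parameters fixed.
\end{definition}

\subsection{Sequential fat-shattering dimension}
Consider a complete binary tree whose internal nodes are labeled by pairs $(x,s)\in\MX\times\mathbb{R}$. A class $\MU$ \emph{$\eta$-shatters} the tree if for every root-to-leaf path some $h\in\MU$ satisfies $h(x)\ge s+\eta/2$ at each node where the path turns left, and $h(x)\le s-\eta/2$ at each node where it turns right.

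\begin{definition}[Sequential fat-shattering dimension]
For nonempty $\MU$, $\sfat_\eta(\MU)\ge0$ is the largest depth of a tree that $\MU$ $\eta$-shatters. We set $\sfat_\eta(\emptyset):=-1$.
\end{definition}

From now on $\eta$ is fixed. We write $\dim\MU:=\sfat_\eta(\MU)$ and assume that $d:=\dim\MH$ is finite. The dimension is monotone under inclusion, and singletons have dimension $0$.

\subsection{Selection among few near-minimizers}
Let $\MC$ be a nonempty, possibly infinite set. Suppose that each dataset $S$ of size $n$ defines a score $q_S:\MC\to\mathbb{R}$ that is bounded below. Put
\begin{equation}\label{eq:list}
q_S^\star:=\inf_{a\in\MC}q_S(a),\qquad L(S):=\{a\in\MC: q_S(a)<q_S^\star+\eta\}.
\end{equation}
The following is proved in Appendix \ref{app:select} by the usual calculation for the exponential mechanism.

\begin{proposition}\label{prop:select}
Let $\ep,\delta\in(0,1)$. Suppose that $|q_S(a)-q_{S'}(a)|\le2/n$ for all $a$ and all neighbors $S,S'$, that $|L(S)|\le M$ for all $S$, and that $\ep\eta n\ge12\ln\frac{3M}{\ep\delta}$. Then drawing $a\in L(S)$ with probability proportional to $\exp(-\ep n\,q_S(a)/12)$ is $(\ep,\delta)$-differentially private.
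\end{proposition}

\section{Indecomposability for real-valued classes}\label{sec:indec}

Let $\Gamma:=\{-1,-1+\eta,-1+2\eta,\dots\}\cap[-1,1]$.

\begin{definition}[Center, tails]
Let $\MU\subset\MH$ be nonempty. Its \emph{center} $c_\MU:\MX\to\Gamma$ is given by
\[
c_\MU(x):=\max\big\{s\in\Gamma:\ \dim\{h\in\MU:h(x)\ge s\}=\dim\MU\big\}.
\]
(The value $s=-1$ always qualifies.) The two \emph{tails of $\MU$ at $x$} are the classes
\[
\{h\in\MU:h(x)\ge c_\MU(x)+\eta\}\qquad\text{and}\qquad\{h\in\MU:h(x)\le c_\MU(x)-\eta\}.
\]
\end{definition}

Thus a member $h$ of $\MU$ that lies in neither tail at $x$ satisfies $|h(x)-c_\MU(x)|<\eta$.

\begin{lemma}\label{lem:tails}
Every tail of $\MU$ has dimension less than $\dim\MU$.
\end{lemma}
\begin{proof}
Let $r=\dim\MU$ and $s=c_\MU(x)$. The upper tail is empty if $s+\eta>1$, and otherwise has dimension less than $r$ by the maximality of $s$. Suppose that the lower tail has dimension $r$. Then it shatters a tree of depth $r$, and so does $\{h\in\MU:h(x)\ge s\}$. Joining these two trees under a root labeled $(x,s-\eta/2)$ gives a tree of depth $r+1$ shattered by $\MU$, a contradiction.
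\end{proof}

Fix the sample size $n\ge2$, and set
\[
b:=4n,\qquad m_r:=b^{2^{d-r}}\quad(0\le r\le d).
\]
These numbers satisfy $m_r\ge b$ and $m_{r+1}m_{r+2}\cdots m_d=m_r/b$.

\begin{definition}[Indecomposability]
A class $\MU\subset\MH$ of dimension $r\ge0$ is \emph{indecomposable} if it cannot be covered by $m_r$ or fewer classes of dimension less than $r$.
\end{definition}

By monotonicity, it makes no difference whether the covering classes are required to lie in $\MU$. Every singleton is indecomposable, since only the empty class has negative dimension.

\begin{lemma}\label{lem:interp}
If $\MU$ is indecomposable and $A\subset\MX$ has at most $2n$ points, then some $h\in\MU$ satisfies $|h(x)-c_\MU(x)|<\eta$ for all $x\in A$.\footnote{The corresponding statement in \cite[Lemma B.4]{Gol21} asserts exact agreement with the SOA hypothesis, and needs amending. On a two-point domain, the class $\{(1,2),(2,1)\}$ has $\sfat_2=0$ and is irreducible of every order, yet its SOA hypothesis as defined there is $(1,1)$. We only use approximate agreement.}
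\end{lemma}
\begin{proof}
There are at most $4n\le m_{\dim\MU}$ tails of $\MU$ at points of $A$. By Lemma \ref{lem:tails}, they do not cover $\MU$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $0\le r\le d$. If $\MV\subset\MH$ has no indecomposable subclass of dimension greater than $r$, then $\MV$ is a union of at most $m_r/b$ nonempty classes of dimension at most $r$.
\end{lemma}
\begin{proof}
Start with the single piece $\MV$. For $j=d,d-1,\dots,r+1$, replace each piece of dimension $j$ by at most $m_j$ subclasses of smaller dimension that cover it. This leaves at most $m_{r+1}\cdots m_d=m_r/b$ pieces. Discard the empty ones.
\end{proof}

\section{Nets of centers: obtaining a short list}\label{sec:list}

For each $0\le r\le d$, consider the centers of all indecomposable classes of dimension $r$. By Zorn's lemma, choose a maximal subset $\MN_r$ of them in which distinct elements $g,g'$ satisfy $\|g-g'\|_\infty>2\eta$. By maximality, each of these centers is within $2\eta$ of an element of $\MN_r$. The sets $\MN_r$ do not depend on the data. Define the candidates and their scores by
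\begin{equation}\label{eq:score}
\MC:=\{(g,r):0\le r\le d,\ g\in\MN_r\},\qquad q_S(g,r):=\err_S(g)-5\eta r .
\end{equation}
The set $\MC$ is nonempty because singletons are indecomposable. In this section $S=((x_i,y_i))_{i=1}^n$ is an arbitrary dataset, and $q_S^\star$ and $L(S)$ are as in \eqref{eq:list}.

\begin{lemma}\label{lem:score}
Every indecomposable class $\MU$ contains some $h$ with $q_S^\star\le\err_S(h)+3\eta-5\eta\dim\MU$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:interp}, some $h\in\MU$ is within $\eta$ of $c_\MU$ on $x_1,\dots,x_n$. Some $g\in\MN_{\dim\MU}$ is within $2\eta$ of $c_\MU$ everywhere. Then $\err_S(g)\le\err_S(h)+3\eta$, and $q_S^\star\le q_S(g,\dim\MU)$.
\end{proof}

\begin{lemma}[Short list]\label{lem:list}
$|L(S)|\le b^{2^d}$.
\end{lemma}
\begin{proof}
We show that for each $r$ at most $m_r/b$ pairs $(g,r)$ lie in $L(S)$. This suffices: the $m_r$ are distinct powers of $b$, so $\sum_r m_r/b\le2m_0/b\le b^{2^d}$. Fix $r$, and let
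\[
\MV:=\{h\in\MH:\err_S(h)<q_S^\star+5\eta r+2\eta\}.
\]
If $\MV$ had an indecomposable subclass of dimension at least $r+1$, Lemma \ref{lem:score} would give $h\in\MV$ with
\[
q_S^\star\le\err_S(h)+3\eta-5\eta(r+1)<q_S^\star,
\]
which is impossible. By Lemma \ref{lem:cover}, therefore, $\MV=\MP_1\cup\dots\cup\MP_k$, where $k\le m_r/b$ and each $\MP_j$ is nonempty of dimension at most $r$.

Let $(g,r)\in L(S)$, and write $g=c_\MU$ with $\MU$ indecomposable of dimension $r$. We claim that
\begin{equation}\label{eq:claim}
\|g-c_{\MP_j}\|_\infty\le\eta\quad\text{for some }j.
\end{equation}
Suppose not. Centers take values in $\Gamma$, so for each $j$ there is a point $z_j$ with $|g(z_j)-c_{\MP_j}(z_j)|\ge2\eta$. Consider the tails of $\MU$ at $x_1,\dots,x_n,z_1,\dots,z_k$, together with the tails of $\MP_j$ at $z_j$ for each $j$. By Lemma \ref{lem:tails}, all of them have dimension less than $r$. Since $m_r\ge b\ge4n\ge8$, their number is at most
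\[
2n+4k\le m_r/2+m_r/2=m_r.
\]
So some $h\in\MU$ lies in none of them. This $h$ is within $\eta$ of $g$ on $x_1,\dots,x_n$, and hence
\[
\err_S(h)\le\err_S(g)+\eta<q_S^\star+5\eta r+2\eta.
\]
Thus $h\in\MV$, so $h\in\MP_j$ for some $j$. But then $h(z_j)$ is at distance less than $\eta$ from both $g(z_j)$ and $c_{\MP_j}(z_j)$, contrary to the choice of $z_j$. This proves \eqref{eq:claim}.

Distinct elements of $\MN_r$ are more than $2\eta$ apart, so they cannot satisfy \eqref{eq:claim} with the same $j$. Hence at most $k\le m_r/b$ pairs $(g,r)$ lie in $L(S)$.
\end{proof}

\section{The learner \NetLearn: proof of Theorem \ref{thm:informal}}\label{sec:together}

\begin{algorithm}[ht]
\caption{\NetLearn}\label{alg:learn}
\KwIn{A class $\MH$, parameters $\ep,\eta$, and a dataset $S$ of size $n$.}
1. Form the list $L(S)$ of \eqref{eq:list} for the candidates and scores of \eqref{eq:score}.\\
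2. Draw $(g,r)\in L(S)$ with probability proportional to $\exp(-\ep n\,q_S(g,r)/12)$.\\
3. Output $\hat h:=g$.
\end{algorithm}

Let $\MG$ be the set of all hypotheses that Algorithm \ref{alg:learn} can output on datasets of size $n$.\footnote{The set $\MG$ is countable, so no measurability problem arises. Indeed, $q_S(a)-q_S^\star$ is continuous in the labels of $S$, so every element of $L(S)$ also lies in the list of a dataset with rational labels. There are countably many such datasets, and each has a finite list.} By Lemma \ref{lem:interp}, each of them is close to a member of $\MH$ on any $2n$ points. The standard symmetrization argument, given in Appendix \ref{app:uc}, then yields the following.

\begin{lemma}[Uniform convergence]\label{lem:uc}
Let $n\ge2/\eta^2$ and $S\sim Q^n$. With probability at least $1-2(4n+1)^de^{-n\eta^2/8}$, every $g\in\MG$ satisfies $\err_Q(g)\le\err_S(g)+6\eta$.
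\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\ep,\delta,\eta,\beta\in(0,1)$, let $\MH\subset[-1,1]^\MX$ be nonempty with $d=\sfat_\eta(\MH)<\infty$, and suppose that
\[
n\ge C\cdot B\ln\frac{B}{\delta\beta},\qquad\text{where}\quad B:=\frac{2^d}{\ep\eta}+\frac{d+1}{\eta^2}.
\]
Then \NetLearn is $(\ep,\delta)$-differentially private on datasets of size $n$. For every distribution $Q$ on $\MX\times[-1,1]$, its output on $S\sim Q^n$ satisfies, with probability at least $1-\beta$,
\[
\err_Q(\hat h)\le\inf_{h\in\MH}\err_Q(h)+(5d+12)\eta .
\]
\end{theorem}
\begin{proof}
Since $B\ge\max\{2,1/\ep\}$, a large enough $C$ ensures $n\ge12B\ln\frac{15n}{\ep\delta\beta}$. This gives
\begin{equation}\label{eq:n}
\frac{\ep\eta n}{12}\ge2^d\ln b+\ln\frac3{\ep\delta}
\qquad\text{and}\qquad
\frac{\eta^2n}{8}\ge d\ln(4n+1)+\ln\frac3\beta .
\end{equation}

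\emph{Privacy.} Losses lie in $[0,2]$, so replacing one example changes each score by at most $2/n$. By Lemma \ref{lem:list} and the first inequality in \eqref{eq:n}, Proposition \ref{prop:select} applies with $M=b^{2^d}$. So the pair $(g,r)$ is private, and hence so is $\hat h=g$.

\emph{Accuracy.} Fix $h^\star\in\MH$ with $\err_Q(h^\star)\le\inf_{h\in\MH}\err_Q(h)+\eta$. Lemma \ref{lem:score}, applied to $\{h^\star\}$, gives $q_S^\star\le\err_S(h^\star)+3\eta$. The selected pair lies in $L(S)$ and has $r\le d$, so
\[
\err_S(\hat h)<q_S^\star+\eta+5\eta d\le\err_S(h^\star)+(5d+4)\eta .
\]
By Hoeffding's inequality, $\err_S(h^\star)\le\err_Q(h^\star)+\eta$ except with probability $e^{-n\eta^2/2}$. By Lemma \ref{lem:uc}, $\err_Q(\hat h)\le\err_S(\hat h)+6\eta$ except with probability $2(4n+1)^de^{-n\eta^2/8}$. The second inequality in \eqref{eq:n} bounds the sum of these two probabilities by $\beta$. When neither exception occurs,
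\[
\err_Q(\hat h)\le\err_Q(h^\star)+(5d+11)\eta\le\inf_{h\in\MH}\err_Q(h)+(5d+12)\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:growth}]
Given $\alpha$, the growth condition provides $\eta\in(0,1)$ with $(5\sfat_\eta(\MH)+12)\eta\le\alpha$. Apply Theorem \ref{thm:main} at this scale. The sample size is logarithmic in $1/\delta$.
\end{proof}

\begin{remark}[The auxiliary output in \cite{Gol21}]
Theorem E.1 of \cite{Gol21} has one further clause. At the cost of a factor $\ell$ in the sample size, its learner also releases an $\ell$-irreducible class of $\{1,\dots,K\}$-valued functions, where $K=\lceil2/\eta\rceil$, whose rescaled SOA hypothesis is $\hat h$. Here a class is $\ell$-irreducible if every $K$-ary decision tree of depth at most $\ell$ has a leaf at which the class keeps its full dimension $\sfat_2$. Its SOA hypothesis picks at each point a label that preserves this dimension. To meet the clause as stated, round our $\hat h$ to $K$ levels, which adds at most $\eta$ to the error, and release the resulting singleton.

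One can also release a subclass of the rounded version of $\MH$, as the learner of \cite{Gol21} does. Take $\eta=2/K$ and round all values of $\MH$ down to $\{-1,-1+\eta,\dots,1-\eta\}$. The rounded class has dimension at most $d$ at scale $2\eta$. Run \NetLearn on it at that scale with $b=\max\{4n,K^\ell\}$. Sections \ref{sec:indec} and \ref{sec:list} use only $b\ge4n$, and \eqref{eq:n} holds once $n$ is increased by a factor $O(\ell)$. Release an indecomposable class $\MU$ with center $g$, fixed in advance for each candidate. The at most $K^\ell$ leaves of a decision tree partition $\MU$, so $\MU$ is $\ell$-irreducible. By Lemma \ref{lem:tails}, its SOA hypothesis is within $2\eta$ of $g$, and so has excess error at most $(10d+27)\eta$ with probability at least $1-\beta$.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}
We have derived private learnability under the growth condition from a single counting lemma. The two questions raised in \cite{Gol21} are not settled here, but each now corresponds to one step of the proof.

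The first is whether the growth condition can be weakened. Our error is of order $\eta d$ because the bonus for each unit of dimension must exceed the radius of the nets. In the related settings of partial concepts and of infinitely many labels, online learnability does not imply private learnability \cite{MSY26}.

The second is whether polynomially many samples in $d$ suffice, as they do for binary classes \cite{GGKM21,Lyu25,MY26}. Our factor $2^d$ arises only because Lemma \ref{lem:list} needs $m_r$ to exceed the product $m_{r+1}\cdots m_d$.

\begin{thebibliography}{GGKM21}

\bibitem[ALMM19]{ALMM19} N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[BLM20]{BLM20} M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.

\bibitem[BPS09]{BPS09} S. Ben-David, D. P\'al, and S. Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

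\bibitem[CHS14]{CHS14} K. Chaudhuri, D. Hsu, and S. Song. The large margin mechanism for differentially private maximization. In \emph{NIPS}, 2014.

\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[GGKM21]{GGKM21} B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.

\bibitem[Gol21]{Gol21} N. Golowich. Differentially private nonparametric regression under a growth condition. In \emph{COLT}, PMLR 134:2149--2192, 2021. Numbering follows arXiv:2111.12786.

\bibitem[Hoe63]{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[JKT20]{JKT20} Y. H. Jung, B. Kim, and A. Tewari. On the equivalence between online and private learnability beyond binary classification. In \emph{NeurIPS}, 2020.

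\bibitem[Lit88]{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[Lyu25]{Lyu25} X. Lyu. Private learning of Littlestone classes, revisited. arXiv:2510.00076, 2025.

\bibitem[MSY26]{MSY26} S. Moran, A. Shlimovich, and C. Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[MY26]{MY26} S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\bibitem[RST15]{RST15} A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16:155--186, 2015.

\end{thebibliography}

\appendix

\section{Proof for Section \ref{sec:prelim}: private selection}\label{app:select}

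\begin{proof}[Proof of Proposition \ref{prop:select}]
Let $u_S(a):=\frac{\ep n}{12}\,(q_S^\star+\eta-q_S(a))$, so that $L(S)=\{a:u_S(a)>0\}$. Give $a$ the weight $w_S(a):=e^{u_S(a)}$ if $a\in L(S)$, and $w_S(a):=0$ otherwise. Write $w_S(E)$ for the total weight of $E\subset\MC$. The output lies in $E$ with probability $w_S(E)/w_S(\MC)$.

Since $L(S)$ is finite and nonempty, the infimum $q_S^\star$ is attained. Therefore
\begin{equation}\label{eq:Z}
w_S(\MC)\ge e^{\ep\eta n/12}\ge\frac{3M}{\ep\delta}.
\end{equation}
Let $S'$ be a neighbor of $S$. Both $q_S(a)$ and $q_S^\star$ change by at most $2/n$, so $|u_S(a)-u_{S'}(a)|\le\ep/3$. Also $e^{u_{S'}(a)}\le w_{S'}(a)+1$ for every $a$. Summing over the at most $M$ elements of $E\cap L(S)$ gives
\begin{equation}\label{eq:w}
w_S(E)\le e^{\ep/3}\big(w_{S'}(E)+M\big).
\end{equation}
Apply \eqref{eq:w} with $E=\MC$ and with $S,S'$ exchanged. By \eqref{eq:Z}, we get
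\[
w_{S'}(\MC)\le e^{\ep/3}(1+\ep/3)\,w_S(\MC)\le e^{2\ep/3}\,w_S(\MC).
\]
Dividing \eqref{eq:w} by $w_S(\MC)$ now yields
\[
\frac{w_S(E)}{w_S(\MC)}\le e^{\ep}\,\frac{w_{S'}(E)}{w_{S'}(\MC)}+e^{\ep/3}\,\frac{\ep\delta}{3}\le e^{\ep}\,\frac{w_{S'}(E)}{w_{S'}(\MC)}+\delta.\qedhere
\]
\end{proof}

\section{Proof for Section \ref{sec:together}: uniform convergence}\label{app:uc}

\begin{proof}[Proof of Lemma \ref{lem:uc}]
Let $A\subset\MX$ have at most $2n$ points. Consider the nonempty classes obtained from $\MH$ in zero or more steps, where a step replaces the current class by one of its tails at a point of $A$. Let $F_A$ be the set of their centers. Each step offers at most $4n$ choices and lowers the dimension, so
\[
|F_A|\le\sum_{j=0}^d(4n)^j\le(4n+1)^d.
\]
Every $h\in\MH$ is within $\eta$ on $A$ of some $f\in F_A$: keep stepping to a tail that contains $h$ until there is none, and take the center of the class reached. Every $g\in\MG$ is the center of an indecomposable class, so by Lemma \ref{lem:interp} it is within $2\eta$ on $A$ of some $f\in F_A$.

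Let $p$ be the probability that some $g\in\MG$ has $\err_Q(g)>\err_S(g)+6\eta$. Draw an independent sample $S'\sim Q^n$, and let $A$ be the set of domain points occurring in $S$ or $S'$. Given $S$ and such a $g$, Hoeffding's inequality shows that $\err_{S'}(g)\ge\err_Q(g)-\eta$ with probability at least $1-e^{-n\eta^2/2}\ge1/2$. In that case $\err_{S'}(g)-\err_S(g)>5\eta$. Replacing $g$ by its approximation in $F_A$ changes each of the two errors by at most $2\eta$, so
\[
p/2\le\Pr\big[\exists f\in F_A:\ \err_{S'}(f)-\err_S(f)>\eta\big].
\]
Now exchange the $i$th examples of $S$ and $S'$ with probability $1/2$, independently for each $i$. This changes neither the law of $(S,S')$ nor the set $A$. Condition on the samples before the exchange. For a fixed $f\in F_A$, the difference $\err_{S'}(f)-\err_S(f)$ is then an average of $n$ independent mean-zero variables in $[-2,2]$, so it exceeds $\eta$ with probability at most $e^{-n\eta^2/8}$. A union bound over $F_A$ gives $p\le2(4n+1)^de^{-n\eta^2/8}$.
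\end{proof}

\end{document}
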